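# Shared Entanglement Can Lower the Prefix-free Bitrate of LQG Control, but Not Below Directed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic-Gaussian (LQG) control, with positive definite weights and noise covariance, over a noiseless binary channel that carries one prefix-free codeword per step. Directed information is known to bound the bitrate from below even when the encoder and decoder share randomness. We extend this bound to all time-ordered non-signalling correlations, which include quantum entanglement. We then show that entanglement can nevertheless change the optimal bitrate. For every plant of dimension $m\ge2$ whose optimal feedback gain has full column rank, and every sufficiently tight cost constraint, entanglement saves at least $\delta_m>0$ bits per step over shared randomness. The constant depends only on $m$; the value our proof gives is very small. Finally, for scalar plants with $|A|\ge2$ and codebooks that may depend on past packets, non-signalling policies attain the bound asymptotically. As the cost constraint is relaxed, their optimal bitrate and the bound exceed $\log_2|A|$ by amounts whose ratio tends to one.

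## I. Introduction

This letter concerns the number of bits per step that a sensor must send to a controller to meet a constraint on LQG cost. Cuvelier, Tanaka and Heath [1] proved that, for prefix-free packets, this number is at least the directed information (DI) rate from state to control, even if the two ends share a dither.

A dither is not the only resource that can be distributed in advance and carries no information about the plant. The two ends could hold entangled quantum systems. More generally, they could hold any pair of *non-signalling* devices, meaning devices that cannot by themselves be used to communicate. We ask whether the bound survives, whether the optimal bitrate changes, and whether the bound can be improved once such resources are admitted.

The second question has a particular difficulty. Optimal classical vector quantizers are not known, so an advantage cannot be shown by comparing two numbers. We instead improve an unknown optimal quantizer by superposing it with its reflections through points on cell boundaries. Mixing with amplitude $\sigma$ loses $O(\sigma^2)$ inside the cells and gains order $\sigma^2\log(1/\sigma)$ along their boundaries.

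### A. Literature Review

The DI bound originates in [2] and was extended to vector plants in [4]. Its proof under shared randomness was repaired in [3] and [1]. The minimum DI is computed in [5], and codes without prefix constraints are treated in [6]. The achievability results of [2], [4], [6], [7] leave additive gaps to the bound, as does the recent logarithmic-gap theorem for nonlinear plants [8]. All of these works use classical encoders and decoders.

Correlations stronger than shared randomness are known to help in specially constructed team problems [9], [11] and in a variant of Witsenhausen's problem [10]. The closest results to ours are [12]–[14]. They give finite tasks in which entanglement improves one use of a noiseless classical channel although the receiver has no input. We know of no earlier advantage of this kind for rate-limited LQG control or for point-to-point quantization of a Gaussian vector.

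Several of our tools are borrowed. Time-ordered non-signalling correlations are studied in [15]. Replacing a message by a guess is a standard converse technique [16]. The Lagrangian reduction to cubes follows the approach of [17], and Lemma 3 is analogous to the regularity results of [18]. A $\sigma^2\log(1/\sigma)$ gain also drives the Peierls instability in solids [19]. Lemma 7 is a sequential version of the non-signalling channel simulation in [12].

### B. Our contributions

1. We show that the bounds of [1] hold for every time-ordered non-signalling policy (Theorem 1).
2. We show that entanglement strictly lowers the optimal bitrate when $m\ge2$, the optimal gain has full column rank, and the cost constraint is sufficiently tight (Theorem 2).
3. We show that, for scalar plants with $|A|\ge2$ under the conditional prefix constraint, the non-signalling bound is exact up to $o(1/\gamma)$ as the allowed cost $\gamma$ grows (Theorem 6).

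### C. Notation

We write $x^t=(x_0,\dots,x_t)$, with $x^{-1}$ empty, and $\ell(a)$ for the length of a binary string. The symbols $\log$ and $\ln$ denote binary and natural logarithms, and $|\cdot|$ is the Euclidean norm. The DI is
$$I(x^T\to u^T)=\sum_{t=0}^T I(x^t;u_t\mid u^{t-1}).$$
Positive constants $c,C$ may change from line to line. Auxiliary symbols are local to their subsection.

## II. System Model and Problem Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^m,$$
where $x_0$ is Gaussian and the $w_t$ are IID $\mathcal N(0,W)$, independent of $x_0$, with density $p_W$. Throughout, $(A,B)$ is stabilizable and $W,Q,R\succ0$. The *bitrate* and the *cost* are the upper limits of the time averages of $\mathbb E\ell(a_t)$ and $\mathbb E[\|x_{t+1}\|_Q^2+\|u_t\|_R^2]$.

We regard the encoder and decoder as two devices. At time $t$ the encoder reads $x_t$ and emits a string $a_t$. The decoder reads a string $b_t$ and emits $u_t$. In closed loop, the channel sets $b_t=a_t$. Both devices may consult a dither sequence $d$, independent of $x_0$ and the noise. For each $d$ and each pair of input sequences, a *policy* specifies, measurably, the joint law of the two output sequences. We consider three classes.

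- In a **classical** policy, each device draws its output from a kernel that depends on its own history and the dither. This is the model of [1].
- In an **entangled** policy, each device may also measure its part of a quantum state prepared in advance.
- A policy is **non-signalling** if, for each $d$ and all $s,t\ge-1$, the law of $(a^s,u^t)$ depends on the inputs only through $(x^s,b^t)$. We denote this law by $\mathbb P_d(a^s,du^t\mid x^s,b^t)$.

Each class contains the previous one, because local quantum operations commute and preserve trace. Given $d$, the closed-loop law of $(x^T,a^T,u^T)$ is
$$\mathbb P_d(a^T,du^T\mid x^T,b^T=a^T)\;\mathbb P(dx_0)\prod_{t<T}p_W(x_{t+1}-Ax_t-Bu_t)\,dx_{t+1}.\tag{1}$$
Integrating out $u_T$, $a_T$ and $x_T$, in that order, returns the expression for $T-1$. Hence (1) defines a process. For classical and entangled policies it is the usual one.

The two prefix constraints are those of [1].

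*Assumption 1.* For each $t$, the support of $a_t$ is prefix-free.

*Assumption 2.* For each $t$, the conditional support of $a_t$ given $(a^{t-1},d^t,u^{t-1})$ is prefix-free.

The first implies the second. Let $\mathcal L_i^{\rm cl}(\gamma)$, $\mathcal L_i^{\rm ent}(\gamma)$ and $\mathcal L_i^{\rm ns}(\gamma)$ be the infimal bitrates in the three classes under Assumption $i$, subject to cost at most $\gamma$.

## III. Lower Bounds

### A. Directed information lower bound

Let $\theta(x)=x+(1+x)\log(1+x)-x\log x$.

**Theorem 1.** *Every non-signalling policy that satisfies Assumption 1 or 2 obeys*
$$\sum_{t=0}^T\mathbb E\ell(a_t)\ge I(x^T\to u^T).$$
*Without a prefix constraint, the mean length $\bar\ell=\frac1{T+1}\sum_{t=0}^T\mathbb E\ell(a_t)$ obeys $\theta(\bar\ell)\ge I(x^T\to u^T)/(T+1)$.*

*Proof.* Let $q_t$ be a probability mass function on strings, which may depend on $(d,a^{t-1},u^{t-1})$. Define a second law $\mathbb P'$ by drawing each $a_t$ from $q_t$, feeding it to the decoder, and driving the plant with the resulting controls. The encoder is not used.

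The non-signalling condition gives
$$\mathbb P_d(a^T,du^T\mid x^T,b^T)\le\mathbb P_d(du^T\mid b^T).$$
The closed-loop law $\mathbb P$ therefore satisfies $d\mathbb P/d\mathbb P'\le\prod_t q_t(a_t)^{-1}$.

The two laws have the same plant kernels. Under $\mathbb P'$, the control $u_t$ is independent of $x^t$ given $u^{t-1}$. Data processing and the chain rule for relative entropy give
$$
\begin{aligned}
\sum_t\mathbb E\log\frac1{q_t(a_t)}&\ge D(\mathbb P\|\mathbb P')\ge D(\mathbb P_{x^T,u^T}\|\mathbb P'_{x^T,u^T})\\
&=\sum_t\mathbb E\,D\big(\mathbb P_{u_t|x^t,u^{t-1}}\,\big\|\,\mathbb P'_{u_t|u^{t-1}}\big)\ge I(x^T\to u^T).
\end{aligned}
$$
Under Assumption 2, Kraft's inequality lets us take $q_t(a)\ge2^{-\ell(a)}$ on the conditional support. Without it, take $q_t(a)=(1-\beta)(\beta/2)^{\ell(a)}$ with $\beta=\bar\ell/(1+\bar\ell)$. The left side is then $(T+1)\theta(\bar\ell)$. ∎

### B. Rate distortion formulation

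Let $S$ be the stabilizing solution of
$$S=Q+A^{\mathsf T}SA-A^{\mathsf T}SBH^{-1}B^{\mathsf T}SA,\qquad H=B^{\mathsf T}SB+R.$$
Put $K=-H^{-1}B^{\mathsf T}SA$, $\Theta=K^{\mathsf T}HK$ and $\gamma_0=\operatorname{Tr}(SW)$. Note that $S\succeq Q$. Completing squares gives
$$\mathbb E[\|x_{t+1}\|_Q^2+\|u_t\|_R^2]=\gamma_0+\mathbb E\|u_t-Kx_t\|_H^2+\mathbb E\|x_t\|_{S-Q}^2-\mathbb E\|x_{t+1}\|_{S-Q}^2.\tag{2}$$

Let $\mathcal R(\gamma)$ be the infimal DI rate over all causal kernels from states to controls with cost at most $\gamma$. Theorem 1 gives $\mathcal L_2^{\rm ns}(\gamma)\ge\mathcal R(\gamma)$. For a scalar plant with $|A|>1$ and $\gamma>\gamma_0$, the semidefinite program of [5, Theorem 2] evaluates to
$$\mathcal R(\gamma)=\frac12\log\Big(A^2+\frac{\Theta W}{\gamma-\gamma_0}\Big).\tag{3}$$

We also need a bound specific to classical policies. Suppose $\Theta\succ0$, which means that $K$ has full column rank. For $\lambda>0$, let $\xi\sim\mathcal N(0,\lambda\Theta^{1/2}W\Theta^{1/2})$ and define
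$$J(\lambda)=\inf\ \mathbb E\min_a\big[\ell(a)+|\xi-y_a|^2\big].$$
The infimum is over prefix-free sets of strings $a$ and points $y_a\in\mathbb R^m$. We claim that
$$\mathcal L_2^{\rm cl}(\gamma)\ge J(\lambda)-\lambda(\gamma-\gamma_0).\tag{4}$$

To see this, fix $t\ge1$ and condition on $(d,x^{t-1},a^{t-1},u^{t-1})$. The codebook is then fixed, $x_t$ is Gaussian with covariance $W$, and $u_t$ is independent of $x_t$ given $a_t$. Replace $u_t$ by its mean given $a_t$, and project this mean $H$-orthogonally onto the range of $K$. Neither step increases $\mathbb E\|u_t-Kx_t\|_H^2$. Consequently
$$\mathbb E\ell(a_t)+\lambda\mathbb E\|u_t-Kx_t\|_H^2\ge J(\lambda).$$
Since $Q\succ0$, finite cost keeps $\mathbb E|x_{T+1}|^2$ bounded along a subsequence. Averaging (2) along that subsequence proves (4).

## IV. Upper Bounds

### A. Entangled policies

**Theorem 2.** *For each $m\ge2$ there is $\delta_m>0$ with the following property. For every plant of dimension $m$ with $\Theta\succ0$, there is $\gamma_1>\gamma_0$ such that*
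$$\mathcal L_1^{\rm ent}(\gamma)\le\mathcal L_2^{\rm cl}(\gamma)-\delta_m\qquad\text{for all }\gamma\in(\gamma_0,\gamma_1).$$

The hypothesis holds, for example, when $A$ and $B$ are square and invertible. The entangled policy obeys the stricter prefix constraint, while its classical competitors need only obey the weaker one. It uses a finite-dimensional entangled state at each step, and its encoder does not observe the controls.

The theorem rests on three lemmas. In this subsection $c$ and $C$ depend only on $m$.

Let $L$ be a positive integer and $\mathbb T=(\mathbb R/L\mathbb Z)^m$, with the induced distance. A *pattern* is a finite nonempty family of pairs $(y_a,k_a)\in\mathbb T\times\mathbb Z$. These will serve as reproduction points and codeword lengths. Define
$$c_a(v)=k_a+|v-y_a|^2,\qquad F=\min_a c_a,\qquad \kappa=\sum_a2^{-k_a}.$$
The *cell* of label $a$ is $V_a=\{c_a=F\}$, and $\bar F$ is the average of $F$ over $\mathbb T$. A pattern is *$\mu$-optimal* if it minimizes $\int_{\mathbb T}F+\mu\kappa$.

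**Lemma 3.** *There is $r=r(m)\ge1$ such that, for all $L$ and $\mu>0$, a $\mu$-optimal pattern exists, and every such pattern satisfies*
$$|k_a-\log\mu|\le r,\qquad \sup_{v\in V_a}|v-y_a|\le r,\qquad \operatorname{vol}V_a\ge1/r,\qquad L^m\le\mu\kappa\le2L^m.$$

*Proof.* Doubling $\mu$ and adding one to every $k_a$ shifts the objective by a constant. We may thus assume $1\le\mu<2$.

Let $k_*=\min_a k_a$. The objective is at least $L^mk_*+2^{-k_*}$. Along a minimizing sequence, $k_*$ is therefore bounded, and then so is $\kappa$. Labels with $k_a>k_*+mL^2$ can be deleted, after which the number of labels is bounded. Compactness gives a minimizer. Its points are distinct, so its cells overlap in null sets.

Raising or lowering one $k_a$ by one cannot improve the objective. Hence
$$\tfrac12\mu2^{-k_a}\le\operatorname{vol}V_a\le\mu2^{-k_a}.\tag{5}$$
Summing over $a$ gives the bounds on $\mu\kappa$.

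Let $F_*=\max F$ and $s=1+\sqrt{F_*-k_*}$. Each cell lies within distance $s$ of its point, so $F$ is $2s$-Lipschitz. Insert a new point at a maximizer of $F$, with length $\lfloor F_*\rfloor-2$. This lowers $F$ by at least $3/4$ on a ball of radius $1/(2s)$ and raises $\mu\kappa$ by at most $2^{4-F_*}$. Optimality forces $2^{F_*}\le Cs^m$.

From (5) we also have $2^{-k_*}\le Cs^m$. Multiplying gives $2^{(s-1)^2}\le Cs^{2m}$, so $s\le C$. Thus $-C\le k_a\le F_*\le C$, and (5) bounds the volumes below. ∎

The next lemma is the source of the advantage. It uses one fact from quantum mechanics. If two parties share a maximally entangled state of local dimension $N$ and measure in real orthonormal bases, they obtain the pair of basis vectors $(\psi,\psi')$ with probability $\langle\psi,\psi'\rangle^2/N$.

**Lemma 4.** *Let $m\ge2$. There is $\delta=\delta(m)>0$ such that, for every $L\ge20r$ and every $\mu$-optimal pattern, there is an entangled protocol with the following property. Given any $\xi\in\mathbb T$, the encoder sends a label $a$ and the decoder outputs $\hat\xi$, where $|\hat\xi-\xi|\le4r$ almost surely and*
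$$\mathbb E\big[k_a+|\hat\xi-\xi|^2\big]\le\bar F-\delta.$$

*Proof.* **Choice of boundaries.** Lifted periodically to $\mathbb R^m$, the cells are convex polytopes. By Lemma 3, each meets at most $C$ others. The inradius of a convex body is at least its volume divided by its surface area, so each cell contains a ball of radius $c$.

Each cell $V_a$ therefore has a neighbor $V_b$ such that $V_a\cap V_b$ has $(m-1)$-volume at least $c$. By the same inradius bound, this intersection contains an $(m-1)$-dimensional disc of radius $c$. The cones joining the disc to the centers of the two inscribed balls cover a ball of radius $c$ about the center of the disc.

The disc lies in the hyperplane $\{c_a=c_b\}$. This hyperplane meets the line through $y_a$ and $y_b$ orthogonally, at a point $o$. Since $m\ge2$, we can move within the hyperplane away from $o$. We obtain $\rho=\rho(m)\in(0,1]$ and a point $z$ of the hyperplane such that
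$$|z-o|\ge\rho,\qquad \mathcal B(z,2\rho)\subset V_a\cup V_b,$$
where $\mathcal B$ denotes an open ball.

There are at least $cL^m$ cells. Greedy selection gives at least $cL^m$ such triples $(a,b,z)$, no two of which share a label. Their balls are disjoint.

**The protocol.** For now, round the points $z$ to the grid $n^{-1}\mathbb Z^m$, with $n$ so large that the balls $\mathcal B(z,\rho)$ remain disjoint. By adding a shared uniform shift to the input and subtracting it from the output, we may take $\xi$ uniform on $\mathbb T$.

Let $\Omega=\{\pm1\}\times(n^{-1}\mathbb Z/L\mathbb Z)^m$. For $\omega=(\epsilon,g)\in\Omega$, put $v_\omega=\epsilon\xi+g$. Each $v_\omega$ is uniform on $\mathbb T$. The parties share a maximally entangled state of local dimension $|\Omega|$, with standard basis $\{\psi_\omega\}$. A selected triple $(a,b,z)$ pairs $\omega$ with $\omega'=(-\epsilon,2z-g)$, so that $v_{\omega'}=2z-v_\omega$.

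On receiving label $a$, the decoder measures in a basis $\{\psi^a_\omega\}$. If $a$ is the first label of a selected triple, this basis is the standard one rotated by an angle $\phi$ in each plane $\operatorname{span}(\psi_\omega,\psi_{\omega'})$. For all other labels it is the standard basis. On outcome $(\epsilon,g)$ the decoder outputs $\epsilon(y_a-g)$, with error $|v_\omega-y_a|$. Thus, if the encoder obtains $\psi$ and sends $a$, the conditional expected cost is $\psi^{\mathsf T}G_a\psi$, where
$$G_a=\sum_\omega c_a(v_\omega)\,\psi^a_\omega(\psi^a_\omega)^{\mathsf T}.$$

The encoder's basis depends on $\xi$ as follows.

- If $v_\omega$ lies in none of the balls $\mathcal B(z,\rho)$, the basis contains $\psi_\omega$. On this outcome the encoder sends the label of a cell containing $v_\omega$.
- If $v_\omega$ lies in the ball of $(a,b,z)$, then so does $v_{\omega'}$. The plane $\operatorname{span}(\psi_\omega,\psi_{\omega'})$ is invariant under $G_a$ and $G_b$. The basis contains two orthonormal eigenvectors of $G_a-G_b$ in this plane. The encoder sends $a$ for the smaller eigenvalue and $b$ for the other.

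In both cases the decoder's outcome is $\omega$ or $\omega'$, so the error is at most $4r$ for large $n$.

**The cost.** Put $\sigma=\sin\phi>0$. For a selected triple, write
$$v'=2z-v,\qquad \alpha=c_a(v)-c_a(v'),\qquad \beta=c_b(v)-c_b(v').$$
In a plane of the second kind, the eigenvalues of $G_a-G_b$ differ by
$$\Delta=\sqrt{\alpha^2+\beta^2-2\alpha\beta\cos2\phi}=\sqrt{(\alpha-\beta)^2+4\alpha\beta\sigma^2}.$$
The two outcomes in that plane have total cost $\frac12\operatorname{Tr}(G_a+G_b)-\frac12\Delta$, with the trace taken in the plane. We assign half of this to each of $\omega$ and $\omega'$. The expected cost of the protocol is then the average over $\mathbb T$ of
$$
F_\sigma(v)=\begin{cases}
\frac14\big[c_a(v)+c_a(v')+c_b(v)+c_b(v')-\Delta\big],&v\in\mathcal B(z,\rho),\\
(1-\sigma^2)c_a(v)+\sigma^2c_a(v'),&v\in V_a\setminus\mathcal B(z,\rho),\\
F(v),&\text{otherwise},
\end{cases}
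$$
where $(a,b,z)$ ranges over the selected triples. This average is continuous in the points $z$ and does not otherwise involve $n$. It therefore suffices to prove a gain of $2\delta$ at the unrounded points.

At those points, $v$ and $v'$ lie on opposite sides of the boundary. Inside the ball we thus have $F_0(v)=\frac12[F(v)+F(v')]$. One triple consequently contributes to $\int(F_\sigma-F)$ at most
$$C\sigma^2-\frac14\int_{|h|<\rho}\big(\Delta-|\alpha-\beta|\big)\,dh,\tag{6}$$
where $v=z+h$, $\alpha=4\langle h,z-y_a\rangle$ and $\beta=4\langle h,z-y_b\rangle$. Since $4\alpha\beta\ge-(\alpha-\beta)^2$, the integrand is everywhere at least $-C\sigma^2$.

Let $h_1$ be the coordinate normal to the boundary and $h_2$ the coordinate along $z-o$. Then $|\alpha-\beta|\le8r|h_1|$. On the region $h_2\ge\rho/2$, $|h_1|\le\rho^2/(4r)$, both $\alpha$ and $\beta$ are at least $\rho^2$. There,
$$\Delta-|\alpha-\beta|\ge\frac{4\rho^4\sigma^2}{16r|h_1|+2\rho^2\sigma}\ge\frac{c\sigma^2}{|h_1|+\sigma}.$$
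Each slice of this region at fixed $h_1$ has $(m-1)$-volume at least $c$. Integrating over $h_1$ bounds (6) by
$$C\sigma^2-c\sigma^2\ln(1/\sigma).$$
For a small $\sigma$ depending only on $m$, this is negative. Summing over at least $cL^m$ triples and dividing by $L^m$ completes the proof. ∎

We now return to the Gaussian vector $\xi$ in the definition of $J(\lambda)$, and call its density $f$. Below, $o(1)$ refers to $\lambda\to\infty$ with $L\ge20r$ and the plant fixed. Given a grid of cubes of side $L$, call a cube *central* if it meets the ball of radius $\sqrt\lambda\log\lambda$ about the origin. Let $p_j$ be the probability of central cube $j$, and put $f_j=p_j/L^m$.

On central cubes, $|\log f|=O(\log^2\lambda)$, and a bounded displacement changes $f$ by a factor $1+O(\lambda^{-1/2}\log\lambda)$. Together with the Gaussian tail bound, this gives the following rule.

**(G)** Suppose a function is $O(\log^2\lambda)$ on central cubes and is bounded elsewhere by a fixed polynomial in $\lambda$ and $|v|$. Its mean at $\xi+\zeta$ changes by $o(1)$ if the density is replaced by $f_j$ on central cube $j$ and by zero elsewhere. This holds uniformly over bounded shifts $\zeta$.

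**Lemma 5.** *For large $\lambda$ there is a grid of side $L$, and a $\mu_j$-optimal pattern on each central cube regarded as a torus, such that $1\le\mu_jf_j\le4$ and*
$$\sum_j\kappa_j\le1-\frac1L,\qquad \sum_jp_j\bar F_j\le J(\lambda)+\frac{C\log L}{L}+o(1).$$

*Proof.* Rounding to $\mathbb Z^m$ and using a Shannon code shows that $J(\lambda)\le\mathbb E[-\log f(\xi)]+C$. Take a code within $o(1)$ of $J(\lambda)$. Let $a$ be its best word for $\xi$, and put
$$e=\xi-y_a,\qquad Y=-\log f(\xi)-\ell(a)-|e|^2/2.$$
Kraft's inequality gives
$$\mathbb E2^Y\le\sum_a2^{-\ell(a)}\int2^{-|v-y_a|^2/2}\,dv\le C.$$
By Jensen's inequality $\mathbb EY\le C$, and with the bound on $J(\lambda)$ this yields $\mathbb E|e|^2\le C$. Jensen's inequality also gives $\mathbb E[Y1_{\mathcal E}]\le p\log(C/p)$ for any event $\mathcal E$ of probability $p$.

Averaging over translates, we find a grid for which $\xi$ and $y_a$ lie in different cubes with probability at most $C\,\mathbb E|e|/L\le C/L$. Let $\mathcal E$ be the event that this happens and $\xi$ lies in a central cube.

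Form a preliminary pattern in each central cube. It consists of the code points in that cube, with their lengths, and the centers of its $L^m$ unit subcubes, each with length $\lceil\log(L/f_j)\rceil$. Discard labels that never attain the minimum; finitely many remain. These patterns have $\sum_j\kappa_j^\circ\le1+1/L$.

Off $\mathcal E$ we have $F_j^\circ(\xi)\le\ell(a)+|e|^2$. On $\mathcal E$, the added points give
$$F_j^\circ(\xi)\le-\log f(\xi)+\log L+C\le\ell(a)+|e|^2+Y+\log L+C.$$
Taking expectations and applying (G),
$$\sum_jp_j\bar F_j^\circ\le J(\lambda)+\frac{C\log L}{L}+o(1).$$

It remains to make the patterns optimal. A $(\nu_j/f_j)$-optimal pattern minimizes $p_j\bar F+\nu_j\kappa$. By Lemma 3, it has $p_j/\nu_j\le\kappa_j\le2p_j/\nu_j$.

Start with every $\nu_j=1$, so that $\sum_j\kappa_j\ge1-o(1)$. Raise the $\nu_j$ cyclically, one at a time, in steps of $1/L$. Stop when $\sum_j\kappa_j$ first falls to $1-1/L$ or below. This happens by the time every $\nu_j$ equals $4$. Each step changes the sum by at most $2\max_jp_j=o(1)$, so the final sum is at least $1-2/L$.

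At that point all $\nu_j$ lie in some interval $[\nu,\nu+1/L]$ with $\nu\le4$. Optimality gives
$$\sum_jp_j(\bar F_j-\bar F_j^\circ)\le\sum_j\nu_j(\kappa_j^\circ-\kappa_j)\le\Big(\nu+\frac1L\Big)\Big(1+\frac1L\Big)-\nu\Big(1-\frac2L\Big)\le\frac{14}L.\qquad∎$$

*Proof of Theorem 2.* **A one-step code.** Give each label of each pattern in Lemma 5 a codeword of length $k_a$. These lengths are positive for large $\lambda$. Give each $n\in\mathbb Z^m$ an escape codeword of length $\lceil\log(L/\pi_n)\rceil$, where $\pi_n$ is the probability that $\xi$ rounds to $n$. The total Kraft sum is at most one, so all these words can be chosen to form one prefix-free set.

If the input lies in a central cube, more than $4r$ from its boundary, run the protocol of Lemma 4 for that cube. The decoder outputs the representative of $\hat\xi$ in the cube, so the Euclidean and torus errors agree. Otherwise, send the escape word of the nearest integer point, and let the decoder output that point.

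The boundary layer occupies a fraction at most $C/L$ of each cube. An escape there costs at most $-\log f_j+\log L+C$, which is at most $\bar F_j+\log L+C$ by Lemma 3. Fix $L$, depending only on $m$, so that all terms of order $(\log L)/L$ total at most $\delta/2$.

Fix a constant $Z$, to be specified below. Let $\ell_\lambda$ and $\lambda D_\lambda$ be the suprema, over $|\zeta|\le Z$, of the expected length and the expected squared error on input $\xi+\zeta$. Applying (G) to each gives
$$\ell_\lambda+\lambda D_\lambda\le J(\lambda)-\delta/2+o(1),\qquad 0<D_\lambda\le C/\lambda.\tag{7}$$

**Closing the loop.** The encoder does not know the decoder's measurement outcome. Both sides do know a coarse point determined by the codeword, namely the cube center or the integer point. It lies within $\sqrt mL$ of both the input and the output.

Put $\Phi=\sqrt\lambda\,\Theta^{1/2}$ and $\bar x_0=0$. At time $t$, encode $\xi_t=\Phi(x_t-\bar x_t)$ using fresh entanglement and dither. Let $\hat\xi_t$ be the output and $\tilde\xi_t$ the coarse point. Set
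$$u_t=K(\bar x_t+\Phi^{-1}\hat\xi_t),\qquad \bar x_{t+1}=(A+BK)(\bar x_t+\Phi^{-1}\tilde\xi_t).$$
Both sides can compute $\bar x_t$, and $\|u_t-Kx_t\|_H^2=|\hat\xi_t-\xi_t|^2/\lambda$. Moreover $\xi_{t+1}=\Phi w_t+\zeta_t$, where
$$\zeta_t=\Phi A\Phi^{-1}(\xi_t-\tilde\xi_t)+\Phi BK\Phi^{-1}(\hat\xi_t-\tilde\xi_t).$$
This shift is independent of $w_t$ and is bounded by a constant $Z$ that does not depend on $\lambda$. Doubling $Z$ allows the parameter to switch between $\lambda$ and $\lambda+1$ from step to step.

**Meeting the constraint.** Take a large integer $\lambda_0$ and set $\gamma_1=\gamma_0+D_{\lambda_0}$. For $\gamma\in(\gamma_0,\gamma_1)$, there is an integer $\lambda\ge\lambda_0$ with
$$D_\lambda>\gamma-\gamma_0\ge D_{\lambda+1}.$$
Alternate these two codes on a deterministic schedule under which their $D$ values average to $\gamma-\gamma_0$. Assumption 1 holds, and (2) shows that the cost is at most $\gamma$.

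Rescaling reproduction points gives $J(\lambda+1)\le(1+1/\lambda)J(\lambda)=J(\lambda)+o(1)$. By (7), the bitrate is therefore at most
$$J(\lambda)-\lambda(\gamma-\gamma_0)-\delta/4$$
when $\lambda_0$ is large enough. Comparison with (4) proves the theorem with $\delta_m=\delta/4$. ∎

### B. Non-signalling policies

**Theorem 6.** *For every scalar plant with $|A|\ge2$,*
$$\lim_{\gamma\to\infty}\frac{\mathcal L_2^{\rm ns}(\gamma)-\log|A|}{\mathcal R(\gamma)-\log|A|}=1.$$

By (3), the denominator has order $1/\gamma$. No bound valid for all non-signalling policies under Assumption 2 can therefore improve even the coefficient of that term for these plants.

The theorem follows from Lemmas 7 and 8. Rescale the state so that $W=1$. In this subsection $C$ depends only on $A$. For a large parameter $P$, put
$$g=1-A^{-2},\qquad V=P/(A^2-1).$$
Divide time into *epochs* of $P^2$ steps. The *free recursion* is
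$$y_t=\omega_t+n_t,\qquad \omega_{t+1}=A(\omega_t-gy_t),$$
where the $n_t$ are IID $\mathcal N(0,V)$ and $\omega_t$ is redrawn from $\mathcal N(0,P)$ at the start of each epoch.

A *steering encoder* maintains a law $\mu_t^-$, equal to $\mathcal N(0,P)$ at the start of each epoch. At time $t$ it proceeds as follows.

1. From $x^t$ and its own past, it chooses an integer $k_t\ge0$, a probability law $\mu_t\le2^{k_t}\mu_t^-$, and a set of $2^{k_t}$ strings.
2. It emits a uniformly random string $a_t$ from that set.
3. Independently, it draws $\omega_t\sim\mu_t$ and forms $y_t=\omega_t+n_t$.
4. It sets $\mu_{t+1}^-$ to the conditional law of $A(\omega_t-gy_t)$ given $y_t$. Of $\omega_t$, $n_t$ and $y_t$, it retains only $y_t$.

**Lemma 7.** *Every steering encoder can be paired with a decoder whose outputs $y'_t$ satisfy $(y')^t=y^t$ whenever $b^t=a^t$, in such a way that the pair is non-signalling.*

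*Proof.* Fix the decoder's inputs. Let $\pi_t\le2^{-k_t}$ be the probability, given $x^t$ and the encoder's past, that $a_t=b_t$. While all strings have matched, set $y'_t=y_t$. At the first mismatch, draw a point from
$$\frac{\mu_t^--\pi_t\mu_t}{1-\pi_t},$$
which is a probability law. From then on, generate $y'$ by the free recursion started at that point, using fresh randomness.

The law of $(a^s,(y')^t)$ involves only $b^t$ and $x^{\max(s,t)}$. It remains to remove the dependence on $x_{s+1},\dots,x_t$ when $s<t$. This is immediate if a mismatch has occurred by time $s$.

Otherwise, we claim that, given the encoder's history through time $s$, the outputs $y'_{s+1},\dots,y'_t$ follow the free recursion started from $\mu^-_{s+1}$. We use backward induction on $s$. If the strings match at time $s+1$, then steps 3 and 4 and the induction hypothesis give the free recursion started from $\mu_{s+1}$. If they do not, the recursion starts from the residual law above. The two cases have probabilities $\pi_{s+1}$ and $1-\pi_{s+1}$, so the mixture of the starting laws is $\mu^-_{s+1}$. This law does not depend on later inputs. ∎

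In closed loop, both sides thus know $y_t$. They keep a prediction $\bar x_t$ and set
$$\hat x_t=\bar x_t+gy_t,\qquad u_t=K\hat x_t,\qquad \bar x_{t+1}=(A+BK)\hat x_t.$$
The error $e_t=x_t-\bar x_t$ obeys
$$e_{t+1}=\bar e_t+w_t,\qquad \bar e_t=A(e_t-gy_t).$$

We now specify the encoder. Fix an integer $M$, let $P$ be a multiple of $M$, and split each epoch into *frames* of $MP$ steps. An integer $n$ is always sent with a prefix-free code of length $O(\log(2+|n|))$. Each epoch opens by sending the integer nearest to the current error, which is added to $\bar x$. Counting time from the start of the epoch, we then have $|e_0|\le1/2$.

**Normal operation.** Let $\Gamma$ denote the measure $\mathcal N(0,P)$. The law $\mu_t$ is $\Gamma$ conditioned on $I_t=[e_t-\rho_t,e_t+\rho_t]$. Write $\varphi_s$ for the $\mathcal N(0,s)$ density. The identity
$$\varphi_P(\omega)\varphi_V(y-\omega)=|A|\,\varphi_{P+V}(y)\,\varphi_P\big(A(\omega-gy)\big)\tag{8}$$
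shows that $\mu^-_{t+1}$ is $\Gamma$ conditioned on
$$I^-_{t+1}=[\bar e_t-|A|\rho_t,\ \bar e_t+|A|\rho_t].$$
Put $I_0^-=\mathbb R$. The requirement $\mu_t\le2^{k_t}\mu_t^-$ holds if
$$I_t\subset I_t^-\qquad\text{and}\qquad\Gamma(I_t)\ge2^{-k_t}\Gamma(I_t^-).\tag{9}$$

Each packet carries $\lfloor(t+1)\log|A|\rfloor-\lfloor t\log|A|\rfloor\ge1$ uniformly random *base bits*. The half-width $\rho_t$ is the least value, no smaller than $\rho_*=P^{1/16}$, that satisfies the second condition in (9). At the first step of each frame, the encoder adds the least number $j\ge0$ of further random bits that makes $\rho_t=\rho_*$, and announces $j$ ahead of them. The total number of random bits is $k_t$.

**Failure.** Let $\tau$ be the first time in the epoch at which this rule gives
$$I_t\not\subset I_t^-,\qquad\text{or}\qquad\rho_t>P^{1/8},\qquad\text{or}\qquad|e_t|>\sqrt P\ln P.$$
Set $\tau=P^2$ if there is no such time. From time $\tau$ on, the encoder takes $k_t=0$, $\mu_t=\mu_t^-$ and $j=0$, and sends zeros in place of the base bits.

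To report a failure, split the epoch also into blocks of $\lceil2\log P\rceil$ steps. If all base bits of a complete block are zero, its last packet carries one more bit, which says whether a failure has occurred. After a report, and until the epoch ends, each packet simply carries the integer nearest to $e_t$, which replaces $gy_t$.

Every packet can be parsed given the earlier ones, so Assumption 2 holds. On illegal strings the decoder applies any fixed rule.

Call a quantity *negligible* if it is $O(P^{-k})$ for every $k$ as $P\to\infty$ with $M$ fixed.

**Lemma 8.** *Uniformly over the history before an epoch, its failure probability is negligible. For large $P$, every frame after the first has $\mathbb Ej\le(M/2+C\sqrt M)\log e$.*

*Proof.* Let $\eta_t=\ln[\Gamma(I_t)/\varphi_P(e_t)]$. When $|e_t|\le\sqrt P\ln P$ and $\rho_t\le P^{1/8}$, we have $\eta_t=\ln(2\rho_t)+o(1)$.

For $t<\tau$, let $f_t$ be the conditional density of $y_t$, and put $\Lambda_t=f_t(y_t)/\varphi_V(y_t-e_t)$. Integrate (8) over $I_t$ and divide by (8) evaluated at $\omega=e_t$. This gives
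$$\ln\frac{\Gamma(I^-_{t+1})}{\varphi_P(e_{t+1})}=\eta_t+\ln|A|+X_t,\qquad X_t=\frac{w_t^2}{2P}+\frac{\bar e_tw_t}{P}+\ln\Lambda_t.$$
Hence, whenever $|e_{t+1}|\le\sqrt P\ln P$,
$$\eta_{t+1}=\max\big\{\eta_t+\ln|A|-k_{t+1}\ln2+X_t,\ \ln(2\rho_*)+o(1)\big\}.\tag{10}$$

All sums below are restricted to $t<\tau$. Let $X^*\ge0$ be the largest sum of the $X_t$ over a subinterval of a given frame. The frame starts at half-width $\rho_*$. Over any interval, the base bits fall short of $\log|A|$ per step by at most one bit in total. Therefore (10) gives
$$\eta_t\le\ln(2\rho_*)+X^*+1,\qquad j\le X^*\log e+C.\tag{11}$$
The first bound holds for $t\le\tau$ in the frame with $|e_t|\le\sqrt P\ln P$. The second holds for the following frame. We now bound the three terms of $X_t$.

Write $\chi_t=\omega_t-e_t$, so that $|\chi_t|\le P^{1/8}$ for $t<\tau$. Then
$$e_{t+1}=e_t/A-Ag(n_t+\chi_t)+w_t.\tag{12}$$
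For $t\le\tau$, the error is thus within $CP^{1/8}$ of the Gaussian process obtained by setting $e_0$ and all $\chi_t$ to zero. That process has variance at most $(A^2g^2V+1)/g\le P+2$.

Gaussian and chi-square tail bounds, together with the stability of (12), give an event $\mathcal G$ with negligible complement on which the following hold. For all $t\le\tau$, we have $|w_t|\le\ln P$ and $|e_t|\le\sqrt P\ln P$. In every frame,
$$\sum w_t^2\le(M+1)P,\qquad \sum\bar e_t^2\le CMP^2.$$

The partial sums of $\bar e_tw_t/P$ within a frame form a martingale with conditionally Gaussian increments. On $\mathcal G$, their total conditional variance is at most $CM$. If $U$ is the largest absolute partial sum, the exponential martingale inequality gives
$$\mathbb P(U>x,\ \mathcal G)\le2\exp\big(-x^2/(CM)\big).\tag{13}$$

For the last term, condition on the past at a time $t<\tau$. Let $q=\lceil\ln^2P\rceil+1$, and let $\chi^{(1)},\dots,\chi^{(q)}$ be independent copies of $\chi_t$. A Gaussian integral gives
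$$\mathbb E\Lambda_t^{q-1}=\mathbb E\exp\Big(\frac1V\sum_{i<l}\chi^{(i)}\chi^{(l)}\Big).$$
The law of $\chi_t$ is a symmetric law on $[-\rho_t,\rho_t]$ tilted by $\exp(-e_t\chi/P)$. Hence
$$|\mathbb E\chi_t|\le\rho_t^2|e_t|/P\le P^{-1/4}\ln P.$$
The exponent above is $o(1)$, so $\exp(x)\le1+x+x^2$ applies and yields
$$\mathbb E\Lambda_t^{q-1}\le1+CP^{-3/2}\ln^8P.$$
Over at most $MP$ steps, the product of these bounds is at most $2$. By Markov's inequality, $\sum\ln\Lambda_t$ exceeds $1$ on a given subinterval with probability at most $2\exp(-\ln^2P)$. After a union bound, we may remove all such events from $\mathcal G$.

On $\mathcal G$ we now have $X^*\le M/2+2U+2$. Also, $j=O(\ln^2P)$ always, because $j>0$ requires $|e_t|\le\sqrt P\ln P$. The bound on $\mathbb Ej$ follows from (11) and (13).

By (13), outside a negligible event, every frame has $X^*+1\le(\ln P)/20$. Since $1/16+1/20<1/8$, (11) then keeps $\rho_t\le P^{1/8}$ at every step $t\le\tau$ of the epoch.

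It remains to check containment. The density $\varphi_P$ is constant on $I_t\cup I_t^-$ up to a factor $1+o(1)$. As $k_t\ge1$ and $|A|\ge2$, it follows that $\rho_t\le(\frac12+o(1))|A|\rho_{t-1}$. Together with $|w_{t-1}|\le\ln P=o(\rho_*)$, this gives $I_t\subset I_t^-$. None of the three failure conditions can therefore occur. ∎

*Proof of Theorem 6.* Within the length of two blocks after a failure, either it is reported or the epoch ends. In the meantime, let $\Delta_t$ be the largest distance from $e_t$ to the support of $\mu_t$. It satisfies $\Delta_{t+1}\le|A|\Delta_t+|w_t|$, starting from $\Delta_{\tau-1}\le P^{1/8}$.

Two blocks last $O(\log P)$ steps. By (12), every error in the epoch is therefore at most a fixed power of $P$ times $1+\max_t|w_t|+\max_t|n_t|$. By the Cauchy–Schwarz inequality and Lemma 8, failures contribute negligibly to the expected squared errors and lengths.

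The comparison following (12) now gives $\mathbb Ee_t^2\le(1+o(1))P$. Since $x_t-\hat x_t=(e_{t+1}-w_t)/A$, equation (2) bounds the cost by
$$\gamma_0+(1+o(1))\,\Theta P/A^2.$$

The expected number of bits in an epoch consists of the following parts.

- The base bits number at most $P^2\log|A|$.
- The opening integer and the first value of $j$ take $O(\log P)$ bits.
- Each of the remaining frames, fewer than $P/M$ in number, takes at most $(M/2+C\sqrt M)\log e$ extra bits. This includes the announcement of $j$, which costs $O(\log(2+\mathbb Ej))$ by Jensen's inequality.
- Report bits contribute $O(1)$, because a normally operating block is all zeros with probability at most $P^{-2}$.

The bitrate is thus at most
$$\log|A|+\frac{\log e}{2P}\Big(1+\frac C{\sqrt M}+o(1)\Big).$$
For large $\gamma$, the cost constraint can be met with $P=(1-o(1))A^2(\gamma-\gamma_0)/\Theta$. For this choice, (3) gives
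$$\mathcal R(\gamma)-\log|A|=(1+o(1))\frac{\log e}{2P}.$$
The upper limit of the ratio in the theorem is hence at most $1+C/\sqrt M$, and $M$ is arbitrary. Theorem 1 shows that the ratio is at least one. ∎

## V. Conclusion

The DI bound of [1] requires only that the shared resource be non-signalling in the time-ordered sense. At that level of generality, under the conditional prefix constraint, it is asymptotically exact for scalar plants with $|A|\ge2$ as the cost constraint is relaxed. The optimal bitrate itself does depend on the resource. For plants of dimension at least two with a gain of full column rank, entanglement beats shared randomness at all sufficiently tight cost constraints.

Neither construction is offered as a practical design. The mixing amplitude in Lemma 4 must be small enough for a logarithm to overcome a ratio of geometric constants, so the saving we prove is minute, and we have not evaluated it. We also have no physical realization of the devices in Lemma 7. The true size of the entanglement advantage remains open, as does the question of whether entanglement helps for scalar plants.
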